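# A short proof of the convergence rate of the relaxed CQ algorithm under a Hölderian error bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a consistent split feasibility problem in Hilbert spaces whose two sets are level sets of continuous convex functions that are bounded on bounded sets. Zhang, Wang, Li and Yang proved that, under a bounded error bound with exponent $\tau\in(0,1]$, the relaxed CQ algorithm with either of its two standard stepsize rules converges strongly. The convergence is linear if $\tau=1$ and of order $n^{-\tau/(2(1-\tau))}$ if $\tau<1$. We give a short, self-contained proof of this theorem, with the same hypotheses and the same estimates. Progress is measured by the length of the full step, which bounds the violation of the first constraint directly. The proof needs no formula for the projection onto a half-space, no estimate at the intermediate gradient point, and no case analysis of which constraint is more violated.

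## 1 Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces and $A:H_1\to H_2$ is a bounded linear operator with adjoint $A^*$. The split feasibility problem (SFP) of Censor and Elfving [7] asks for a point $x\in H_1$ with

$$x\in C\quad\text{and}\quad Ax\in Q. \tag{1.1}$$

We are concerned with sets of the form

$$C:=\{x\in H_1: c(x)\le 0\}\quad\text{and}\quad Q:=\{y\in H_2:q(y)\le 0\}, \tag{1.2}$$

where $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ are continuous and convex. As in [17], two assumptions are in force everywhere: the solution set $S:=C\cap A^{-1}Q$ is nonempty, and $c$ and $q$ are bounded on bounded sets.

Byrne's CQ algorithm [4] solves (1.1) using the metric projections $P_C$ and $P_Q$. Since these may be hard to compute, Yang [16] replaced $C$ and $Q$ by half-spaces obtained from subgradients of $c$ and $q$. The result is the relaxed CQ algorithm.

**Algorithm 1.** Start from $x_0\in H_1$. At step $n$, pick $\xi_n\in\partial c(x_n)$ and $\eta_n\in\partial q(Ax_n)$, and form

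$$C_n:=\{x\in H_1:c(x_n)+\langle \xi_n,x-x_n\rangle\le 0\}, \tag{1.3}$$

$$Q_n:=\{y\in H_2:q(Ax_n)+\langle \eta_n,y-Ax_n\rangle\le 0\}. \tag{1.4}$$

With a stepsize $\beta_n\ge0$, put

$$r_n:=Ax_n-P_{Q_n}(Ax_n),\qquad x_{n+1}:=P_{C_n}(x_n-\beta_nA^*r_n).$$

The two standard stepsize rules are

$$\sigma\le\beta_n\le \frac{2}{\|A\|^2}-\sigma,\qquad\text{where }0<\sigma\le\frac1{\|A\|^2}, \tag{1.5}$$

and, with the convention $0/0=0$,

$$\beta_n=\frac{\rho_n\|r_n\|^2}{\|A^*r_n\|^2},\quad \sigma<\rho_n<2-\sigma,\qquad\text{where }0<\sigma<1. \tag{1.6}$$

In both rules $\sigma$ is independent of $n$.

Weak convergence of Algorithm 1 is due to Xu [15] for constant stepsizes and to López, Martín-Márquez, Wang and Xu [11] for (1.6). Under regularity assumptions, linear rates were obtained by Wang, Hu, Li and Yao [14] for the CQ algorithm, and by Cegielski, Reich and Zalas [6] for its fixed point variants. Zhang, Wang, Li and Yang [17, Theorem 3.3] proved strong convergence of Algorithm 1, with an explicit rate, under a Hölderian bounded error bound. Theirs is the only earlier proof of that result known to us.

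The purpose of this note is to prove their theorem more simply. The proof in [17] follows the two halves of an iteration separately. It measures progress at the intermediate point $x_n-\beta_nA^*r_n$, and much of its work goes into carrying this information back to $x_n$, where the error bound is applied. We use instead the full step

$$s_n:=x_n-x_{n+1}.$$

The definitions of $C_n$ and $Q_n$ bound the two constraint violations at $x_n$ by multiples of $\|s_n\|$ and $\|r_n\|$. A single quadratic inequality shows that the squared distance to every solution drops by a fixed multiple of $\max\{\|s_n\|,\|r_n\|\}^2$. These two facts can be inserted directly into the error bound. Both have classical antecedents, which are credited in Remark 3.3(b); our contribution is the shorter route to the theorem.

Section 2 contains the quadratic inequality. Section 3 derives the theorem from it and compares the argument with earlier ones.

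## 2 Preliminaries

We write $\mathbb N^*:=\{0,1,2,\dots\}$, $[a]_+:=\max\{a,0\}$ and $\mathrm d_S(x):=\inf_{z\in S}\|x-z\|$. The only outside result we use is the basic property of the metric projection [2, Theorem 3.14].

**Proposition 2.1.** *If $\Omega$ is a nonempty closed convex subset of a real Hilbert space $H$, then $\langle u-P_\Omega u,\;P_\Omega u-v\rangle\ge0$ for all $u\in H$ and $v\in\Omega$.*

The subgradient inequality gives $C\subseteq C_n$ and $Q\subseteq Q_n$. So for $z\in S$ we may apply Proposition 2.1 to the two projections in Algorithm 1, with $v=z$ and $v=Az$ respectively. This gives

$$\langle s_n-\beta_nA^*r_n,\;x_{n+1}-z\rangle\ge0\qquad\text{and}\qquad\langle A^*r_n,\;x_n-z\rangle\ge\|r_n\|^2. \tag{2.1}$$

The second inequality does not involve $\beta_n$. It shows that $A^*r_n\neq0$ whenever $r_n\ne0$, so (1.6) is well defined.

**Lemma 2.2.** *Let $\{x_n\}$ be produced by Algorithm 1, where each $\beta_n$ obeys (1.5) or (1.6). Then there is $\varepsilon\in(0,1)$ such that*

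$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\varepsilon^2\max\{\|s_n\|,\|r_n\|\}^2\quad\text{for all }z\in S,\ n\in\mathbb N^*. \tag{2.2}$$

*Proof.* Put $\varepsilon:=\frac\sigma2\min\{\|A\|^2,\|A\|^{-2}\}\le\frac12$. (If $A=0$, then every $r_n$ vanishes and we take $\varepsilon:=\frac12$.) The stepsizes enter only through the inequalities

$$\beta_n\|r_n\|^2\ge\varepsilon\|r_n\|^2\qquad\text{and}\qquad\beta_n\|A^*r_n\|^2\le2(1-\varepsilon)\|r_n\|^2. \tag{2.3}$$

These are trivial if $r_n=0$. Otherwise, (1.5) gives $\beta_n\ge\sigma$ and $\beta_n\|A^*r_n\|^2\le(2-\sigma\|A\|^2)\|r_n\|^2$, while (1.6) gives $\beta_n\ge\sigma\|A\|^{-2}$ and $\beta_n\|A^*r_n\|^2\le(2-\sigma)\|r_n\|^2$. Since $2\varepsilon$ is at most each of $\sigma$, $\sigma\|A\|^2$ and $\sigma\|A\|^{-2}$, (2.3) holds.

Set $a:=\|s_n\|$, $b:=\sqrt{2\beta_n}\,\|r_n\|$ and $\theta:=\sqrt{1-\varepsilon}$, so that $\|\beta_nA^*r_n\|\le\theta b$ by (2.3). The two inequalities in (2.1), followed by the Cauchy–Schwarz inequality, yield

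$$
\begin{aligned}
\|x_n-z\|^2-\|x_{n+1}-z\|^2&=\|s_n\|^2+2\langle s_n,\;x_{n+1}-z\rangle\\
&\ge\|s_n\|^2+2\beta_n\langle A^*r_n,\;(x_n-z)-s_n\rangle\\
&\ge a^2+b^2-2\theta ab\\
&\ge\varepsilon\max\{a^2,b^2\}.
\end{aligned}\tag{2.4}
$$

The last line holds because $a^2+b^2-2\theta ab=(b-\theta a)^2+\varepsilon a^2=(a-\theta b)^2+\varepsilon b^2$. As $a^2\ge\varepsilon\|s_n\|^2$ and $b^2\ge\varepsilon\|r_n\|^2$, we obtain (2.2). □

## 3 Convergence rate of the relaxed CQ algorithm

The regularity hypothesis is that of [17, Definition 3.1].

**Definition 3.1.** The SFP (1.1)–(1.2) has the *bounded error bound property with exponent* $\tau\in(0,1]$ if every bounded set $W\subseteq H_1$ that meets $S$ admits a constant $\gamma_W>0$ with

$$\mathrm d_S(x)\le\gamma_W\big(\max\{[c(x)]_+,[q(Ax)]_+\}\big)^\tau\quad\text{for all }x\in W. \tag{3.1}$$

We can now prove [17, Theorem 3.3].

**Theorem 3.2.** *Assume that $S\neq\emptyset$, that $c$ and $q$ are bounded on bounded sets, and that the SFP (1.1)–(1.2) has the bounded error bound property with exponent $\tau\in(0,1]$. Let $\{x_n\}$ be produced by Algorithm 1, where each $\beta_n$ obeys (1.5) or (1.6). Then $\{x_n\}$ converges in norm to some $x^*\in S$, and there is $\alpha\in(0,1)$ such that, for all $n\in\mathbb N^*$,*

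$$\|x_n-x^*\|\le\begin{cases}2(1-\alpha)^{n/2}\,\mathrm d_S(x_0),&\tau=1,\\[1mm] 2\Big(\mathrm d_S(x_0)^{2(1-\frac1\tau)}+\alpha\big(\tfrac1\tau-1\big)n\Big)^{-\frac{\tau}{2(1-\tau)}},&\tau\in(0,1).\end{cases} \tag{3.2}$$

*The right-hand side is read as $0$ if $x_0\in S$. For $\tau=1$ the convergence is therefore linear.*

*Proof.* Write $d_n:=\mathrm d_S(x_n)$. By Lemma 2.2, $\{\|x_n-z\|\}$ is nonincreasing for every $z\in S$. Hence $\{x_n\}$ lies in a ball $W$ centred at a point of $S$. Let $\gamma_W\geq1$ be as in (3.1). The subgradient inequality gives $\|\xi_n\|\le\sup_{\|h\|\le1}c(x_n+h)-c(x_n)$, and likewise for $\eta_n$. So there is $L\ge1$ with $\|\xi_n\|,\|\eta_n\|\le L$ for all $n$.

By (1.3) and (1.4), the inclusions $x_n-s_n\in C_n$ and $Ax_n-r_n\in Q_n$ say precisely that

$$c(x_n)\le\langle\xi_n,s_n\rangle\qquad\text{and}\qquad q(Ax_n)\le\langle\eta_n,r_n\rangle. \tag{3.3}$$

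Thus (3.1) gives $d_n\le\gamma_W\big(L\max\{\|s_n\|,\|r_n\|\}\big)^\tau$. Inserting this in (2.2) and taking the infimum over $z\in S$, we get

$$d_{n+1}^2\le d_n^2-\alpha\,d_n^{2/\tau},\qquad\text{where }\alpha:=\varepsilon^2L^{-2}\gamma_W^{-2/\tau}\in(0,1). \tag{3.4}$$

If $\tau=1$, it follows that $d_n\le(1-\alpha)^{n/2}d_0$. If $\tau<1$, put $p:=\frac1\tau-1$. Whenever $d_{k+1}>0$, (3.4) gives

$$d_{k+1}^{-2p}-d_k^{-2p}=p\int_{d_{k+1}^2}^{d_k^2}t^{-1/\tau}\,dt\ge p\,(d_k^2-d_{k+1}^2)\,d_k^{-2/\tau}\ge p\alpha .$$

Summing over $k<n$ shows that $d_n\le(d_0^{-2p}+p\alpha n)^{-1/(2p)}$ if $d_n>0$, and this bound is trivial if $d_n=0$. So for every $\tau$, the number $2d_n$ is at most the right-hand side of (3.2), and $d_n\to0$.

Finally, for $m\ge n$ and $z\in S$ we have $\|x_m-x_n\|\le\|x_m-z\|+\|x_n-z\|\le2\|x_n-z\|$. Therefore $\|x_m-x_n\|\le2d_n$, and $\{x_n\}$ is a Cauchy sequence. Its limit $x^*$ lies in the closed set $S$ because $d_n\to0$. Letting $m\to\infty$ gives $\|x_n-x^*\|\le2d_n$, which proves (3.2). □

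We close the section by relating this argument to earlier work.

**Remark 3.3.** (a) The proof in [17] also arrives at the recursion (3.4), and the simplification lies in how it is reached. There, the descent inequality contains the distance from $u_n:=x_n-\beta_nA^*r_n$ to $C_n$. Three further steps connect this distance with the error bound:

- The violations $[c(x_n)]_+$ and $[q(Ax_n)]_+$ are converted into distances by computing the projections onto $C_n$ and $Q_n$, with separate attention to vanishing subgradients [17, Lemma 2.3].
- The distance from $x_n$ to $C_n$ is recovered from that of $u_n$ by a weighted Young inequality [17, (3.12)–(3.13)].
- The proof of [17, (3.11)] branches according to which violation is larger.

Once the descent inequality is expressed through $s_n$, all three steps are replaced by (3.3), which merely restates the definitions of $C_n$ and $Q_n$.

(b) The inequalities (3.3) are classical. They are used to show feasibility of cluster points in the convergence proofs for relaxed projection methods; see [9, 16, 15, 11]. That a composition of two projection-type steps decreases the squared distance by a multiple of the squared full step is known from the theory of averaged and strongly quasi-nonexpansive operators; see [12, 8] and [5, Theorem 2.1.48]. Inequality (2.4) is a direct version of this principle that retains $r_n$ as well.

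The passage from (3.4) to (3.2) is also standard, and was included to keep the proof self-contained. The scalar estimate is Polyak's [13, p. 46, Lemma 6], and the bound $\|x_n-x^*\|\le2d_n$ is a general property of Fejér monotone sequences [1, Theorem 2.16]. Rates for other fixed point and projection methods under Hölderian and more general error bounds are derived along these lines in [3, 10].

(c) The constant in (3.4) was chosen for brevity, but the argument loses nothing against [17]. Put $\zeta:=\sigma\min\{1,\|A\|^2\}$. The second inequality of (2.3), and hence (2.4), holds with $\zeta/2$ in place of $\varepsilon$. Together with (3.1) and (3.3), this gives the inequality in (3.4) for every positive real number

$$\alpha\le\gamma_W^{-2/\tau}\min\Big\{\inf_{n:\,r_n\ne0}\frac{\zeta\beta_n}{\|\eta_n\|^2},\ \inf_n\frac{\zeta}{2\|\xi_n\|^2}\Big\},$$

where quotients with zero denominator and empty infima are read as $+\infty$. The constant in [17, (3.10)] is the same expression with $\zeta+2$ in place of the factor $2$ in the last denominator.

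## 4 Conclusion

The rate theorem of Zhang, Wang, Li and Yang follows, under its original hypotheses, from two short estimates. The first is the descent inequality (2.2) in terms of the step $s_n$ and the residual $r_n$. The second is the bound (3.3) on the constraint violations in terms of the same two vectors. The algorithm itself is unchanged, and we refer to [17, Section 4] for numerical experiments.
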